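\documentclass{amsart}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Am}{\mathbf{A}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Em}{\mathbf{E}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Imat}{\mathbf{I}}
\newcommand{\Jm}{\mathbf{J}}
\newcommand{\Km}{\mathbf{K}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\Ym}{\mathbf{Y}}
\newcommand{\Zm}{\mathbf{Z}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
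\newcommand{\zv}{\mathbf{z}}
\newcommand{\Omegam}{\boldsymbol{\Omega}}
\newcommand{\Pim}{\boldsymbol{\Pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title[Recycling Singular Vectors]{Recycling Singular Vectors Gains\\ Half a Power Iteration in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The aim of this paper is to determine the worst case of RSVD+, the Singular Value Decomposition (SVD) update proposed by Dhanjal, Cl\'emen\c{c}on and Gaudel for online matrix completion. Each round runs a randomised SVD, with $q$ power iterations, on $k$ recycled singular vectors and $p$ fresh Gaussian vectors. We work in exact arithmetic, with matrices whose smaller dimension is $N$. After $T$ rounds on a fixed matrix from a worst-case warm start, the worst-case spectral error is of order $(N/(p+\log T))^{1/(4q+4)}\sigma_{k+1}$, and we find the exact leading constant. This holds for fixed $q$ when $k+p+\log T=o(N)$, $k\log N=T^{o(1)}$ and $\sigma_1/\sigma_{k+1}$ is polynomially bounded. The classical exponent without recycling is $1/(4q+2)$, so recycling replaces $q$ by $q+\frac12$. No other distribution of the fresh vectors does better. The upper bound needs neither a spectral gap nor any overlap between the start and the dominant subspace, and it extends to a bound on the number of inaccurate rounds when the matrix changes. Finally, we construct $0/1$ ratings on which Soft Impute with this update, for $q=0$ and fixed $k$ and $p$, stays a factor $5/4$ above the optimal objective for $\exp(\Omega(\sqrt N))$ iterations with high probability.
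\end{abstract}

\maketitle

\section{Introduction}

In \emph{online matrix completion} the observed entries of a matrix arrive over time, and predictions of the missing ones must be kept up to date. A recommender system, for example, continually receives new ratings, users and items. Methods based on the nuclear norm, such as Soft Impute \cite{mazumder}, need a partial Singular Value Decomposition (SVD) at every iteration. Consecutive matrices tend to be close, although their difference may have high rank, so it is natural to reuse one decomposition when computing the next.

Dhanjal, Cl\'emen\c{c}on and Gaudel \cite{dhanjal} proposed a simple way to do this, called RSVD+. They take the randomised SVD of \cite{halko} and replace $k$ of its Gaussian test vectors by the right singular vectors found in the previous round. The other $p$ vectors are drawn afresh. Their experiments show large savings, and they suggest that repeated sampling makes the result steadily more accurate when the dominant subspaces move little. Their analysis concerns fully Gaussian test matrices, and a closer study of error and convergence is left for future work.

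Here we find out how accurate the update is in the worst case, in exact arithmetic. Let $N$ be the smaller dimension and $q$ the number of power iterations. We first give a sequence of matrices, with arbitrarily small increments, in which a new dominant direction goes unnoticed. If it is a constant factor stronger than the recycled directions, and $k,p,q$ are fixed, the delay is exponential in $N$. The fresh vectors do have a component along this direction, but the truncation to rank $k$ discards it in every round.

Our main result is that this example is essentially the worst one. For every matrix and every recycled block with a residual of the same size, a round makes progress with at least the probability that it has in the example. For $q=0$, the setting advocated in \cite{dhanjal}, the worst-case spectral error after $T$ rounds on a fixed matrix is then
\[
(1+o(1))\Big(\frac{N}{4p}\Big)^{1/4}\sigma_{k+1}
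\quad\text{or}\quad
(1+o(1))\Big(\frac{N}{8\log T}\Big)^{1/4}\sigma_{k+1},
\]
according as $\log T=o(p)$ or $p=o(\log T)$. We assume here that $k+p+\log T=o(N)$, $k\log N=T^{o(1)}$ and $\sigma_1/\sigma_{k+1}\le N^{O(1)}$. For any fixed $q$ the exponent is $1/(4q+4)$, against $1/(4q+2)$ in the bound of \cite{halko}.

Section \ref{sec:background} describes the update and the related literature. Section \ref{sec:main} states the lower and upper bounds, and Section \ref{sec:completion} applies them to Soft Impute. We conclude in Section \ref{sec:conclusion}, and give the proofs in the appendices.

\section{Matrix Completion and SVD Updates}\label{sec:background}

Let $\Xm\in\R^{m\times n}$ be observed on an index set $\omega$. Write $P_\omega$ for the operator that zeroes the entries outside $\omega$, and $P_\omega^\bot$ for its complement. Soft Impute minimises
\[
f_\lambda(\Zm)=\tfrac12\|P_\omega(\Xm-\Zm)\|_F^2+\lambda\|\Zm\|_*
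\]
through the iteration
\begin{equation}\label{eqn:softimpute}
\Ym_t=P_\omega(\Xm)+P_\omega^\bot(\Zm_{t-1}),\qquad \Zm_t=S_\lambda(\Ym_t),
\end{equation}
where $S_\lambda$ replaces each singular value $\sigma$ by $\max(\sigma-\lambda,0)$. The fixed points are the minimisers of $f_\lambda$ \cite{mazumder}. Throughout, $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, $\|\cdot\|_2$ is the spectral norm, and $N=\min(m,n)$.

\subsection{The Recycled Randomised SVD}

Algorithm \ref{alg:update} is the update of \cite{dhanjal}. We assume $k,p\ge1$ and $k+p<N$. The error of round $t$ is
\[
e_t=\|\Am_t-\hat\Am_t\|_2 .
\]
Measuring the error after truncation changes little. The matrices $\Am_t-\hat\Am_t$ and $\hat\Am_t(\Imat-\Qm_t\Qm_t^T)$ have orthogonal column spaces, so the error of the \emph{stored approximation} $\hat\Am_t\Qm_t\Qm_t^T$ lies between $e_t$ and $(e_t^2+\sigma_{k+1}(\Am_t)^2)^{1/2}$.

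\begin{algorithm}
\caption{RSVD+ \cite{dhanjal}}\label{alg:update}
\begin{algorithmic}[1]
\REQUIRE Matrices $\Am_1,\Am_2,\ldots\in\R^{m\times n}$, integers $k,p$ and $q\ge0$, matrix $\Qm_0$ with at most $k$ orthonormal columns
\FOR{$t=1,2,\ldots$}
\STATE Draw a standard Gaussian $\Omegam_t\in\R^{n\times p}$, independent of $\Am_t$ and of the past
\STATE Find an orthonormal basis $\Vm_t$ of $\range\big((\Am_t\Am_t^T)^q\Am_t[\Qm_{t-1}\;\Omegam_t]\big)$
\STATE Compute the SVD of $\hat\Am_t=\Vm_t\Vm_t^T\Am_t$
\STATE Let $\Qm_t$ hold its leading $\min(k,\operatorname{rank}\hat\Am_t)$ right singular vectors
\ENDFOR
\end{algorithmic}
\end{algorithm}

It is noted in \cite{dhanjal} that $\Am_t\Qm_{t-1}$ can be formed cheaply from the stored factors and the increment $\Am_t-\Am_{t-1}$. That shortcut is exact when the stored factors are singular triples of $\Am_{t-1}$. This is the case in our examples, so the lower bounds hold with or without it. The upper bounds concern Algorithm \ref{alg:update} as written.

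Related forms of recycling appear in \cite{oh,feng}. Bellavia et al.\ \cite{bellavia} study in expectation how the errors of randomised SVDs, including a recycling variant, pass through the singular value thresholding iteration. Standard bounds for subspace iteration from a given block \cite{gu,saibaba} depend on its overlap with the dominant subspace, and those for noisy or drifting matrices \cite{hardt,bienstock} use a spectral gap. Bresch and Melnyk \cite{bresch} prove global linear convergence, under a gap, for a stochastic Rayleigh--Ritz method for the leading eigenvector.

Sharp results are available for a \emph{single} run from a random start. Witten and Cand\`es \cite{witten} determine the worst-case spectral error for $q=0$, and Romanov \cite{romanov} finds the detection threshold in a spiked noise model. The work closest to ours is that of Kuczy\'nski and Wo\'zniakowski \cite{kw} on the failure probability of the power method; see \cite{tzeng} for a block version. The two-level spectrum in our example, and the scalar optimisation behind the constant $\kappa$ below, come from \cite{kw}. What we add is that the same probability governs a round with an arbitrary recycled block, and thereby determines the worst case of the whole iteration. We know of no earlier matching bounds for Algorithm \ref{alg:update}.

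\section{Worst-Case Error of the Update}\label{sec:main}

The benchmark is the following result, which is also the starting point of the analysis in \cite{dhanjal}.

\begin{theorem}[\cite{halko}]\label{thm:hmt}
Let $2\le k\le N/2$, let $\Omegam\in\R^{n\times 2k}$ be standard Gaussian, and let $\Vm$ be an orthonormal basis of $\range((\Am\Am^T)^q\Am\Omegam)$. Then
\[
\E\|\Am-\Vm\Vm^T\Am\|_2\le\Big[1+4\sqrt{\tfrac{2N}{k-1}}\Big]^{1/(2q+1)}\sigma_{k+1}(\Am).
\]
\end{theorem}

Algorithm \ref{alg:update} commutes with scaling, so we state our results for matrices with $\sigma_{k+1}\le1$. Put
\[
r=2q+1,\qquad \kappa=\frac{r^r}{(r+1)^{r+1}},
\]
so that $\kappa=1/4$ when $q=0$. For $M>p$, let $\beta_M$ be the squared length of the projection of a unit vector onto a uniformly random $p$-dimensional subspace of $\R^M$. It has the $\mathrm{Beta}(p/2,(M-p)/2)$ distribution. Both the lower and the upper bounds are expressed through the increasing function
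\[
\pi_M(s)=\Prob\big(s^{2r}(s^2-1)\,\beta_M>\kappa\,(1-\beta_M)\big),\qquad s>1 .
\]
We show in Appendix \ref{app:tails} that, for an absolute constant $c_0>0$,
\begin{equation}\label{eqn:pi}
\pi_M(s)\le\exp\Big(\frac p2-\frac{\kappa M}{4s^{4q+4}}\Big),
\qquad
\pi_N(s_0)\ge c_0\ \text{ for }\ s_0^2=1+\Big(\frac{\kappa N}{p}\Big)^{\frac1{2q+2}}.
\end{equation}

\subsection{A Direction That Is Not Found}

Fix $s>1$ and a unit vector $\vv\in\R^{N-k}$. Let $b=\sqrt{r/(r+1)}$, and take any deterministic weights $w_t\in[0,1]$ with $w_0=0$. Define
\begin{equation}\label{eqn:example}
\Am_t=\diag(\Imat_k,\;w_t\Rm),\qquad \Rm=b\,\Imat_{N-k}+(s-b)\vv\vv^T,
\end{equation}
padded with zeros to size $m\times n$. Then $\sigma_{k+1}(\Am_t)\le1$, with equality when $w_t=1$. The matrix $\Am_0$ has rank $k$, and we start from its exact right singular vectors $\Qm_0$.

\begin{theorem}\label{thm:lower}
For the sequence \eqref{eqn:example} and $T\ge1$, let $\mathcal E$ be the event that $e_t\ge w_t\sqrt{s^2-1}$ for all $t\le T$.
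\begin{enumerate}
\item[(i)] For every $\vv$, we have $\Prob(\mathcal E)\ge(1-\pi_{N-k}(s))^T$.
\item[(ii)] Suppose that the matrices $\Omegam_t\in\R^{n\times p}$ are instead chosen by any rule that uses only internal randomness and the earlier stored approximations. Then $\Prob(\mathcal E)\ge1-T\pi_{N-k}(s)$ for some $\vv$.
\end{enumerate}
\end{theorem}

By \eqref{eqn:pi}, both probabilities are at least $1/2$ for
\[
s=\Big(\frac{\kappa(N-k)}{2p+4\log 2T}\Big)^{1/(4q+4)},
\]
provided this number exceeds $1$. The weights may rise to $1$ as slowly as we like, so small increments are no protection.

The example keeps the recycled block in an exactly invariant subspace. For a fixed matrix, rounding errors may let the algorithm leave it, and we make no claim about that case. If the input can react to the output, however, perturbing the stored block does not help. Take $w_t=1$, and suppose that after each round $\range(\Qm_t)$ is moved by principal angles of at most $\eta$. This move is realised by an orthogonal $\mathbf O$ with $\|\mathbf O-\Imat\|_2\le\eta$. The update $\Am_{t+1}=\Am_t\mathbf O^T$ changes the matrix by at most $s\eta$ in norm, and (i) still holds by rotational invariance.

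\subsection{Analysis}

To bound the error from above we follow the logarithmic volume
\[
\Phi(\Am)=2\sum_i\log\max(\sigma_i(\Am),1).
\]
If $\sigma_{k+1}(\Am)\le1$, the sum has at most $k$ nonzero terms. The first result allows each matrix to depend on all earlier rounds, as it does inside Soft Impute.

\begin{theorem}\label{thm:drift}
Suppose that $\sigma_{k+1}(\Am_t)\le1$ almost surely for all $t$, and set
\[
D_T=\Phi(\Am_T)+2\sum_{t=2}^T\sum_{i=1}^k\log\big(1+\sigma_i(\Am_t-\Am_{t-1})\big).
\]
For every $\Qm_0$, $s>1$ and $0<\epsilon\le1$,
\[
\E\,\#\{t\le T:\ e_t>(1+\epsilon)s\}\le\frac{\E D_T}{\epsilon\,\pi_N(s)} .
\]
\end{theorem}

Only the $k$ largest singular values of an increment are charged, so its rank plays no part. With $s=s_0$, the error is $O((N/p)^{1/(4q+4)})$ in all but an expected $O(\E D_T)$ rounds. On a fixed matrix one can also bound the \emph{last} inaccurate round. Let $L(s)=\sup\{t:e_t>s\}$, with $L(s)=0$ if there is no such $t$.

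\begin{theorem}\label{thm:static}
Let $\Am_t=\Am$ for all $t\ge1$, where $\sigma_{k+1}(\Am)\le1$. For every $\Qm_0$, $s>1$ and $0<\epsilon\le1$,
\[
\E\,L\big((1+3\epsilon)s\big)\le\frac{2\,\Phi(\Am)}{\epsilon^2\,\pi_N(s)} .
\]
\end{theorem}

For comparison, the matrix \eqref{eqn:example} with $w_t=1$ has $\Phi=2\log s$, and Theorem \ref{thm:lower} gives $\E L(s')\ge1/\pi_{N-k}(s)-1$ for every $s'<\sqrt{s^2-1}$. The two bounds are close enough to fix the leading constant.

\begin{corollary}\label{cor:sharp}
Fix $q\ge0$, $c\ge1$ and $0<\eta<1$. Let $N\to\infty$, with $k+p+\log T=o(N)$ and $\log(k\log N)=o(\log T)$. Let $x>p$ solve $x-p-p\log(x/p)=2\log T$, and put
\[
s_*=(\kappa N/x)^{1/(4q+4)} .
\]
Then $p+2\log T\le x\le2p+4\log T$. Among constant sequences $\Am_t=\Am$ with $\sigma_{k+1}(\Am)=1$ and $\sigma_1(\Am)\le N^c$:
\begin{enumerate}
\item[(i)] for some $\Am$ and $\Qm_0$, with probability $1-o(1)$, $e_t\ge(1-\eta)s_*$ for all $t\le T$;
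\item[(ii)] for all $\Am$ and $\Qm_0$, with probability $1-o(1)$, $e_t\le(1+\eta)s_*$ for all $t\ge T$.
\end{enumerate}
Part (i) also holds for every rule allowed in Theorem \ref{thm:lower}(ii).
\end{corollary}

The exponent of $N$ is that of Theorem \ref{thm:hmt} with $q+\frac12$ in place of $q$. In this regime Gaussian fresh vectors are optimal among the rules of Theorem \ref{thm:lower}(ii), down to the constant.

\section{Consequences for Soft Impute}\label{sec:completion}

We now take $q=0$ and use Algorithm \ref{alg:update} inside \eqref{eqn:softimpute}. Round $t$ is run on $\Ym_t$, and the new iterate is $\Zm_t=S_\lambda(\hat\Ym_t\Qm_t\Qm_t^T)$. The inputs then depend on earlier random draws, but their total movement can be bounded.

\begin{corollary}\label{cor:softimpute}
Suppose that $\Zm_0=\Zm_0\Qm_0\Qm_0^T$ and that $\sigma_{k+1}(\Ym_t)\le\lambda$ almost surely for all $t$, where $\lambda>0$. For $s>1$ and $0<\epsilon\le1$,
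\[
\E\,\#\{t\le T:\|\Ym_t-\hat\Ym_t\|_2>(1+\epsilon)s\lambda\}
\le\frac{\Phi(\Ym_1/\lambda)+8\sqrt{kTf_\lambda(\Zm_0)}/\lambda}{\epsilon\,\pi_N(s)} .
\]
\end{corollary}

The hypothesis on $\sigma_{k+1}$ says that rank $k$ suffices for the exact thresholding step. The factor $1/\pi_N(s)$ is very large when $s$ is a constant, and the next example shows that long delays do occur on sparse ratings.

\subsection{A Synthetic Dataset}

Let $\ell\ge19$ be prime and let $k,p\le\ell$. Put $d=\ell+1$, $\nu=\ell^2+\ell+1$ and $\lambda=d/2$, and write $\Jm_j$ for the $j\times j$ matrix of ones. At each stage the regularisation parameter is half the largest singular value of the observed matrix, as in the first synthetic experiment of \cite{dhanjal}. We omit the centring and post-processing used there.

At the first stage the matrix $\Xm'=\Imat_k\otimes\Jm_\lambda$ is fully observed. It has rank $k$ and its nonzero singular values equal $\lambda$, so the solution is $\Xm'/2$. Next, $\nu$ new users and $\nu$ new items arrive, indexed by the points and lines of a projective plane of order $\ell$. Each new user gives the rating $1$ to the $d$ incident items, and nothing else is observed. Hence
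\[
P_\omega(\Xm)=\diag(\Xm',\Em),
\]
where the incidence matrix satisfies $\Em\Em^T=\Em^T\Em=\ell\Imat+\Jm_\nu$. Its singular values are $d$, once, and $\sqrt\ell<\lambda$, so the new regularisation parameter is $\lambda$. The warm start $(\Zm_0,\Qm_0)$ consists of $\Xm'/2$ and its $k$ right singular vectors, padded with zeros.

\begin{theorem}\label{thm:ratings}
On this dataset, Soft Impute with RSVD+ and $q=0$ returns $\Zm_1=\cdots=\Zm_T=\mathbf 0$ with probability at least $1-Te^{p/2-\ell/16}$, although $f_\lambda(\mathbf 0)\ge\frac54\min f_\lambda$. From the same start, exact Soft Impute has the rank-one iterates
\[
\Zm_t=\diag\Big(\mathbf 0,\ \tfrac12\big(1-(1-d/\nu)^t\big)\Jm_\nu\Big),\qquad t\ge1,
\]
which converge to a minimiser.
\end{theorem}

Here $N=\nu+k\lambda=\Theta(\ell^2)$. The exact method halves its distance to the solution every $O(\sqrt N)$ iterations. For $p\le\ell/16$, the recycled method ignores all the new ratings for $\exp(\Omega(\sqrt N))$ iterations with high probability. Its iterates do not move during this time, so a stopping rule based on their differences cannot reveal the failure.

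\section{Conclusions}\label{sec:conclusion}

We have shown that a single Beta tail probability controls the worst case of the recycled randomised SVD from both sides. In the regime of Corollary \ref{cor:sharp}, recycling improves the exponent of Theorem \ref{thm:hmt} by half a power iteration, and further rounds help only through $\log T$.

The obstacle is the truncation after every round. On a fixed matrix, carrying all $k+p$ vectors through $j$ rounds with $q=0$, and only then truncating and resampling, is one round of Algorithm \ref{alg:update} with $q=j-1$. Our results give the exponent $1/(4j)$ for this variant. We leave open the optimal dependence on the drift in Theorem \ref{thm:drift}, and upper bounds for the cheaper product formula when the stored factors are inexact.

\appendix

\section{Proof of Theorem \ref{thm:lower}}

The following lemma describes one round, and is used again for Theorem \ref{thm:ratings}.

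\begin{lemma}\label{lem:stuck}
Let $a>\mu>b>0$ and $w\in[0,1]$. Let $\Am'$ have rank $k$, with all nonzero singular values equal to $\mu$. Let $\Rm$ be square, with one singular value $a$, whose right singular vector is $\vv$, and all others equal to $b$. Run one round on $\diag(\Am',w\Rm)$, possibly padded with zeros, from a block $\Qm$ spanning the row space of $\diag(\Am',\mathbf 0)$. Let $\Omegam'$ be the rows of $\Omegam$ that multiply $\Rm$, and let $\beta$ be the squared length of the projection of $\vv$ onto $\range(\Omegam')$. If
\begin{equation}\label{eqn:stuck}
a^{2r}(a^2-\mu^2)\,\beta<b^{2r}(\mu^2-b^2)(1-\beta),
\end{equation}
then the stored approximation is $\diag(\Am',\mathbf 0)$, the range of $\Qm$ is unchanged, and the error is at least $w\sqrt{a^2-\mu^2}$.
\end{lemma}

\begin{proof}
Let $\Pim$ be the orthogonal projector onto $\range((\Rm\Rm^T)^q\Rm\Omegam')$. The images of the recycled vectors span the whole column space of the first block. Therefore $\hat\Am=\diag(\Am',w\Pim\Rm)$.

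Take a unit vector $\xv\in\range(\Omegam')$, and let $\yv=(\Rm\Rm^T)^q\Rm\xv$ and $\gamma=(\vv^T\xv)^2\le\beta$. Then
\[
\|\Rm^T\yv\|^2-\mu^2\|\yv\|^2=a^{2r}(a^2-\mu^2)\gamma-b^{2r}(\mu^2-b^2)(1-\gamma)<0 .
\]
Hence $\|\Pim\Rm\|_2<\mu$, and truncation keeps exactly the first block. Finally, $\|(\Imat-\Pim)\Rm\vv\|^2=a^2-\|\Pim\Rm\vv\|^2\ge a^2-\mu^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply the lemma with $a=s$ and $\mu=1$, noting that $b^{2r}(1-b^2)=\kappa$. For Gaussian test matrices, \eqref{eqn:stuck} holds independently in each round with probability $1-\pi_{N-k}(s)$. Induction on $t$ gives (i).

For (ii), draw $\vv$ uniformly from the unit sphere. Let $\Omegam_t^\circ$ be the matrices that the rule would choose if every stored approximation were $\Am_0$. They are independent of $\vv$ and have rank at most $p$. So \eqref{eqn:stuck} fails for $\Omegam_t^\circ$ with probability at most $\pi_{N-k}(s)$. If it fails for no $t\le T$, then by induction the actual run uses these matrices and $\mathcal E$ occurs. A union bound and averaging over $\vv$ finish the proof.
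\end{proof}

\section{Proofs of Theorems \ref{thm:drift} and \ref{thm:static}}

Measuring progress by a determinant is familiar from rank-revealing factorisations \cite{gueisenstat}. We begin with some properties of $\Phi$. Empty determinants are equal to $1$.

Multiplication by a contraction does not increase any singular value, and so does not increase $\Phi$. By interlacing, $\Phi(\Xm)$ is the maximum of $2\log|\det(\Pm^T\Xm\Qm)|$ over matrices $\Pm,\Qm$ with equally many orthonormal columns. Similarly, for any $\Wm$ with independent columns,
\begin{equation}\label{eqn:volume}
\Phi(\Xm)=\Phi(\Xm^T)\ge\log\frac{\det(\Wm^T\Xm^T\Xm\Wm)}{\det(\Wm^T\Wm)} .
\end{equation}

\begin{lemma}\label{lem:perturb}
If $\sigma_{k+1}(\Xm+\Um)\le1$, then $\Phi(\Xm+\Um)\le\Phi(\Xm)+2\sum_{i\le k}\log(1+\sigma_i(\Um))$.
\end{lemma}

\begin{proof}
Let $j\le k$ be the number of singular values of $\Xm+\Um$ above $1$. Compress $\Xm$ and $\Um$ onto the corresponding left and right singular vectors. This gives $j\times j$ matrices with $\Phi(\Xm+\Um)=2\log|\det(\Xm_1+\Um_1)|$. From the SVD of $\Xm_1$, write $\Xm_1=\Mm\Cm$ with $\Mm\succeq\Imat$, $\|\Cm\|_2\le1$ and $2\log\det\Mm=\Phi(\Xm_1)\le\Phi(\Xm)$. Then $\Xm_1+\Um_1=\Mm(\Cm+\Mm^{-1}\Um_1)$, and $\sigma_i(\Cm+\Mm^{-1}\Um_1)\le1+\sigma_i(\Um)$ by Weyl's inequality.
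\end{proof}

\subsection{One Round}

Fix $\Am$ and a recycled block $\Qm$, and let $\hat\Am$ be the output of one round. Put $\Hm=\Am^T\Am$ and $\Bm=\Am\Hm^q$, so that $\Bm^T\Bm=\Hm^r$. For a matrix $\Wm$ with $n$ rows define
\[
g_i(\Wm)=\det(\Wm^T\Hm^i\Wm),\qquad i\ge0 .
\]
The Cauchy--Binet formula in an eigenbasis of $\Hm$ gives $g_i(\Wm)=\sum_Sc_Sy_S^{\,i}$, where the numbers $c_S,y_S\ge0$ do not depend on $i$ and $0^0=1$. Thus if $g_i(\Wm)>0$ for one $i\ge1$, all the $g_i(\Wm)$ are positive. In that case the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eqn:convex}
g_{i+1}(\Wm)/g_i(\Wm)\ \text{ is nondecreasing in } i .
\end{equation}
If moreover $\range(\Wm)\subseteq\range[\Qm\;\Omegam]$, then $\hat\Am^T\Bm\Wm=\Am^T\Bm\Wm$. Applying \eqref{eqn:volume} to $\hat\Am^T$ and $\Bm\Wm$ yields
\begin{equation}\label{eqn:ritz}
\Phi(\hat\Am)\ge\log\big(g_{r+1}(\Wm)/g_r(\Wm)\big).
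\end{equation}

From now on, the columns of $\Wm$ are the vectors $\Qm\zv$, where $\zv$ runs over the right singular vectors of $\Am\Qm$ with singular value above $1$. There may be none. We have $g_0(\Wm)=1$ and $\log g_1(\Wm)=\Phi(\Am\Qm)$. Let $\Pim$ project orthogonally onto $\range(\Bm\Wm)$, and define
\[
\rho=\|(\Imat-\Pim)\Am\|_2,\qquad
\Gamma=\frac{g_{r+1}(\Wm)}{g_r(\Wm)\,g_1(\Wm)},\qquad
G=\Phi(\hat\Am)-\Phi(\Am\Qm).
\]
The \emph{residual} $\rho$ and the number $\Gamma$ do not depend on $\Omegam$, while the \emph{gain} $G$ does. From $\range(\Bm\Wm)\subseteq\range(\Vm)$, \eqref{eqn:convex} and \eqref{eqn:ritz},
\begin{equation}\label{eqn:basic}
\|\Am-\hat\Am\|_2\le\rho,\qquad G\ge\log\Gamma\ge0 .
\end{equation}

The next lemma is the main step. It makes no assumption on $\Am$ or on the position of $\Qm$.

\begin{lemma}\label{lem:gain}
If $1\le\theta<\rho^2$, then $\Prob(G>\log\theta)\ge\pi_N(\rho/\sqrt\theta)$.
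\end{lemma}

\begin{proof}
Consider the quadratic forms on $\R^n$ given by the Schur complements
\[
h_i(\xv)=\min_{\zv\in\range(\Wm)}(\xv-\zv)^T\Hm^i(\xv-\zv)=\frac{g_i([\Wm\;\xv])}{g_i(\Wm)} .
\]
When $h_r(\xv)>0$, the definition of $\Gamma$ gives
\begin{equation}\label{eqn:ratio}
\frac{g_{r+1}([\Wm\;\xv])}{g_r([\Wm\;\xv])}=g_1(\Wm)\,\frac{\Gamma h_{r+1}(\xv)}{h_r(\xv)} .
\end{equation}
Set $F=\Gamma h_{r+1}-\theta h_r$. If $F(\xv)>0$, then $h_{r+1}(\xv)>0$ and hence $h_r(\xv)>0$. If also $\xv\in\range(\Omegam)$, then \eqref{eqn:ritz} for $[\Wm\;\xv]$ and \eqref{eqn:ratio} give $G>\log\theta$. It is therefore enough to bound the probability that $F$ is positive somewhere on $\range(\Omegam)$.

Let $\xv$ be a unit vector with $h_r(\xv)>0$. By \eqref{eqn:convex}, the left side of \eqref{eqn:ratio} is at least
\[
\Big(\frac{g_r([\Wm\;\xv])}{g_0([\Wm\;\xv])}\Big)^{1/r}
=\Big(\frac{g_r(\Wm)h_r(\xv)}{h_0(\xv)}\Big)^{1/r}
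\ge g_1(\Wm)\,h_r(\xv)^{1/r},
\]
where we used $h_0(\xv)\le1$ and $g_r(\Wm)\ge g_1(\Wm)^r$. So $\Gamma h_{r+1}(\xv)\ge h_r(\xv)^{(r+1)/r}$, and this also holds when $h_r(\xv)=0$. Consequently, on the unit sphere,
\begin{equation}\label{eqn:F}
F(\xv)\ge\varphi\big(h_r(\xv)^{1/r}\big),\qquad\text{where }\varphi(y)=y^r(y-\theta).
\end{equation}

We need three facts about the eigenvalues of $F$.
\begin{itemize}
\item All are at least $-\kappa\theta^{r+1}$. This is the minimum of $\varphi$ on $[0,\infty)$, attained at $y=r\theta/(r+1)$.
\item The largest is at least $\varphi(\rho^2)>0$. To see this, take a unit vector $\uv$ with $\Pim\uv=\mathbf 0$ and $\|\Am^T\uv\|=\rho$. Jensen's inequality gives $\|\Bm^T\uv\|^2=\uv^T(\Am\Am^T)^r\uv\ge\rho^{2r}$, as in the analysis of the power scheme in \cite{halko}. Since $h_r(\xv)=\|(\Imat-\Pim)\Bm\xv\|^2$, some unit $\xv$ has $h_r(\xv)\ge\rho^{2r}$. Now use \eqref{eqn:F} and the fact that $\varphi$ increases on $[\theta,\infty)$.
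\item At most $N$ are nonzero, because $F(\xv)$ depends only on $\Am\xv$.
\end{itemize}
Hence there are orthonormal vectors $\vv_1,\ldots,\vv_N\in\R^n$ such that, for all $\xv$,
\[
F(\xv)\ge\varphi(\rho^2)(\vv_1^T\xv)^2-\kappa\theta^{r+1}\sum_{i=2}^N(\vv_i^T\xv)^2 .
\]

The matrix $[\vv_1\cdots\vv_N]^T\Omegam$ is standard Gaussian, so its range is a uniformly random $p$-dimensional subspace of $\R^N$. Project the first coordinate vector onto this subspace, and call the squared length $\beta$. It is distributed as $\beta_N$. Choose $\xv\in\range(\Omegam)$ such that $[\vv_1\cdots\vv_N]^T\xv$ is the normalised projection. With $s=\rho/\sqrt\theta$,
\[
F(\xv)\ge\varphi(\rho^2)\beta-\kappa\theta^{r+1}(1-\beta)
=\theta^{r+1}\big[s^{2r}(s^2-1)\beta-\kappa(1-\beta)\big].
\]
The right side is positive with probability $\pi_N(s)$.
\end{proof}

To control all later rounds, we compare the residual with the volume still missing above a higher level $\tau$.

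\begin{lemma}\label{lem:deficit}
Let $\tau\ge1$ and $\epsilon>0$. Then
\begin{enumerate}
\item[(a)] $\Phi(\Am\Qm/\tau)\le\Phi(\hat\Am/\tau)$;
\item[(b)] $2\log(\rho/\tau)\le\Phi(\Am/\tau)-\Phi(\Am\Qm/\tau)$;
\item[(c)] if $\tau^2\ge(1+\epsilon)\rho^2$, then $\Phi(\Am/\tau)-\Phi(\hat\Am/\tau)\le(1+1/\epsilon)\,G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde\Wm$ be an orthonormal basis of $\range(\Hm^q\Wm)$, and $\Pm$ an orthonormal basis of $\range(\Am\tilde\Wm)=\range(\Bm\Wm)$. Complete them to orthonormal bases of $\R^n$ and $\R^m$. In these bases
\[
\Am=\begin{bmatrix}\Cm&\Cm\Km\\ \mathbf 0&\Rm\end{bmatrix},
\]
for some $\Km$, where $\Cm$ is square and invertible and $\|\Rm\|_2=\rho$. We claim that
\begin{equation}\label{eqn:sandwich}
\Phi(\Am\Qm/\tau)\le\Phi(\Cm/\tau)\le\Phi(\hat\Am/\tau).
\end{equation}
The second inequality holds because $\Cm=\Pm^T\hat\Am\tilde\Wm$. For the first, let $\Wm_\tau$ consist of the $j$ columns of $\Wm$ whose singular values exceed $\tau$. The range of $\Hm^q\Wm_\tau$ lies in that of $\tilde\Wm$, so \eqref{eqn:convex} and \eqref{eqn:volume} give
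\[
\Phi(\Am\Qm/\tau)=\log\frac{g_1(\Wm_\tau)}{\tau^{2j}}
\le\log\frac{g_r(\Wm_\tau)}{\tau^{2j}g_{r-1}(\Wm_\tau)}
\le\Phi(\Am\tilde\Wm/\tau)=\Phi(\Cm/\tau).
\]
This proves \eqref{eqn:sandwich}, and with it (a).

Compress the two diagonal blocks of $\Am$ onto their own singular vectors above $\tau$. The result is square and block triangular, so $\Phi(\Am/\tau)\ge\Phi(\Cm/\tau)+\Phi(\Rm/\tau)$. Together with \eqref{eqn:sandwich} this proves (b).

For (c), the block form gives $g_1(\tilde\Wm)=(\det\Cm)^2$ and $g_2(\tilde\Wm)=(\det\Cm)^4\det(\Imat+\Km\Km^T)$. Also $g_i(\tilde\Wm)=g_{r-1+i}(\Wm)/g_{r-1}(\Wm)$. By \eqref{eqn:convex},
\[
\det(\Imat+\Km\Km^T)=\frac{g_{r+1}(\Wm)\,g_{r-1}(\Wm)}{g_r(\Wm)^2}\le\Gamma .
\]
Let $\Mm=(\Imat+(1+1/\epsilon)\Km\Km^T)^{1/2}$. Since $\log(1+cy)\le c\log(1+y)$ for $c\ge1$ and $y\ge0$, we obtain $2\log\det\Mm\le(1+1/\epsilon)\log\Gamma$. For $\yv=(\yv_1,\yv_2)$,
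\begin{align*}
\|\Am^T\yv\|^2&=\|\Cm^T\yv_1\|^2+\|\Km^T\Cm^T\yv_1+\Rm^T\yv_2\|^2\\
&\le\|\Mm\Cm^T\yv_1\|^2+(1+\epsilon)\rho^2\|\yv_2\|^2 .
\end{align*}
Thus $\Am\Am^T\preceq\diag(\Cm\Mm^2\Cm^T,\tau^2\Imat)$, and
\[
\Phi(\Am/\tau)\le\Phi(\Cm\Mm/\tau)\le\Phi(\Cm/\tau)+2\log\det\Mm .
\]
The last step uses $\Mm\succeq\Imat$ and Horn's inequality $\prod_{i\le j}\sigma_i(\Cm\Mm)\le\prod_{i\le j}\sigma_i(\Cm)\sigma_i(\Mm)$, which holds for every $j$. Now apply \eqref{eqn:sandwich} and \eqref{eqn:basic}.
\end{proof}

\subsection{Many Rounds}

Write $\rho_t$ and $G_t$ for the residual and gain of round $t$. Conditional probabilities below are taken given $\Am_t$ and all earlier rounds, which determine $\rho_t$. The singular values discarded from $\hat\Am_t$ are at most $\sigma_{k+1}(\Am_t)\le1$. Hence for every $\tau\ge1$,
\begin{equation}\label{eqn:truncate}
\Phi(\hat\Am_t/\tau)=\Phi(\hat\Am_t\Qm_t/\tau)\le\Phi(\Am_t\Qm_t/\tau).
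\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:drift}]
By \eqref{eqn:truncate} and Lemma \ref{lem:perturb}, for $t\ge2$,
\[
\Phi(\hat\Am_{t-1})\le\Phi(\Am_t\Qm_{t-1})+2\sum_{i\le k}\log\big(1+\sigma_i(\Am_t-\Am_{t-1})\big).
\]
Summing, and using $\Phi(\hat\Am_T)\le\Phi(\Am_T)$ and $\Phi\ge0$, we get
\begin{equation}\label{eqn:budget}
G_1+\cdots+G_T\le D_T .
\end{equation}
Every gain is nonnegative. If $\rho_t>(1+\epsilon)s$, then Lemma \ref{lem:gain} with $\theta=(1+\epsilon)^2$ shows that the conditional expectation of $G_t$ is at least $2\log(1+\epsilon)\pi_N(s)\ge\epsilon\pi_N(s)$. Take expectations in \eqref{eqn:budget} and recall that $e_t\le\rho_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
Let $\delta=\epsilon^2/2$. Call round $t$ \emph{quiet} if $\rho_t\le se^{\delta/2}$ and $G_t\le\delta$. Conditionally on the past,
\[
\Prob(G_t>\delta)\ge\pi_N(s)\,\Prob(\text{round $t$ is not quiet}).
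\]
Indeed, if $\rho_t\le se^{\delta/2}$ the two events coincide, and otherwise Lemma \ref{lem:gain} applies with $\theta=e^\delta$. By \eqref{eqn:budget}, at most $\Phi(\Am)/\delta$ rounds have $G_t>\delta$. The expected number of rounds that are not quiet is therefore at most $\Phi(\Am)/(\delta\pi_N(s))$. It remains to show that $e_t\le(1+3\epsilon)s$ from the first quiet round $t_0$ onwards.

Put $\tau=\sqrt{1+\epsilon}\,se^{\delta/2}$ and $\Delta_t=\Phi(\Am/\tau)-\Phi(\Am\Qm_t/\tau)$. By Lemma \ref{lem:deficit}(a) and \eqref{eqn:truncate}, $\Delta_t$ is nonincreasing. By Lemma \ref{lem:deficit}(c) and \eqref{eqn:truncate}, $\Delta_{t_0}\le(1+1/\epsilon)\delta\le\epsilon$. For $t>t_0$, Lemma \ref{lem:deficit}(b) now gives
\[
e_t\le\rho_t\le\tau e^{\Delta_{t-1}/2}\le se^{\epsilon+\epsilon^2/4}\le(1+3\epsilon)s .
\]
The same bound holds at $t_0$, because that round is quiet.
\end{proof}

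\section{Proof of Corollary \ref{cor:sharp}}\label{app:tails}

We first prove \eqref{eqn:pi}. Let $\Lambda(y)=\frac12(y-p-p\log(y/p))$ for $y\ge p$, and $\Lambda(y)=0$ for $0\le y\le p$. This function is convex and nondecreasing, with $\Lambda(0)=0$. It satisfies $\Lambda(y)\ge y/4-p/2$ for all $y\ge0$, and $\Lambda(y)\le(y-p)/2$ for $y\ge p$. The tail bound of Dasgupta and Gupta \cite[Lemma 2.2]{dasgupta} reads
\begin{equation}\label{eqn:dg}
\Prob(\beta_M\ge y/M)\le e^{-\Lambda(y)} .
\end{equation}
Since $\kappa+s^{2r}(s^2-1)\le s^{4q+4}$, the event defining $\pi_M(s)$ implies $\beta_M>\kappa/s^{4q+4}$. In the other direction, $\beta_M/(1-\beta_M)$ is distributed as a ratio $\chi^2_p/\chi^2_{M-p}$ of independent variables. The median of a chi-squared variable is below its mean, so $\Prob(\chi^2_{M-p}\le M)\ge1/2$. Therefore
\begin{equation}\label{eqn:tails}
\frac12\,\Prob\Big(\chi_p^2>\frac{\kappa M}{s^{2r}(s^2-1)}\Big)\le\pi_M(s)\le e^{-\Lambda(\kappa M/s^{4q+4})} .
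\end{equation}
The probabilities $\Prob(\chi^2_p>p)$ are positive and tend to $1/2$, so they are at least $2c_0$ for an absolute $c_0>0$. As $s_0^{2r}(s_0^2-1)\ge\kappa N/p$, both parts of \eqref{eqn:pi} follow.

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
We have $\Lambda(x)=\log T$, which gives the stated bounds on $x$. The hypotheses imply $T\to\infty$ and $s_*\to\infty$.

For (i), take \eqref{eqn:example} with $w_t=1$ for $t\ge1$ and $s=(1-\eta/2)s_*\le N$. For large $N$ we have $\kappa(N-k)/s^{4q+4}\ge(1+\eta)x$ and $\sqrt{s^2-1}\ge(1-\eta)s_*$. By convexity $\Lambda((1+\eta)x)\ge(1+\eta)\log T$, so \eqref{eqn:tails} gives $T\pi_{N-k}(s)\le T^{-\eta}$. Both parts of Theorem \ref{thm:lower} now apply.

For (ii), take $s=(1+\eta/2)s_*$, and put $y_0=x/(1+\eta)^2$ and $y_1=x/(1+\eta)$. Since $(1+\eta/2)^4>(1+\eta)^2$, inequality \eqref{eqn:tails} gives $\pi_N(s)\ge\frac12\Prob(\chi^2_p>y_0)$ for large $N$. If $y_0\le p$, this is at least $c_0$. Otherwise we use the chi-squared density $\psi_p$, which satisfies $\psi_p(y)=p\,\psi_p(p)\,e^{-\Lambda(y)}/y$ for $y\ge p$. By Stirling's formula, $p\,\psi_p(p)\ge c_1$ for an absolute $c_1>0$. Integrating over $[y_0,y_1]$ and using convexity again,
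\[
\Prob(\chi_p^2>y_0)\ge c_1\log(1+\eta)\,e^{-\Lambda(y_1)}\ge c_1\log(1+\eta)\,T^{-1/(1+\eta)} .
\]
Apply Theorem \ref{thm:static} with $\epsilon=\eta/9$, so that $(1+3\epsilon)s\le(1+\eta)s_*$. We have $\Phi(\Am)\le2ck\log N=T^{o(1)}$, and Markov's inequality gives
\[
\Prob\big(L((1+\eta)s_*)\ge T\big)\le T^{-\eta/(1+\eta)+o(1)}\to0,
\]
uniformly in $\Am$ and $\Qm_0$.
\end{proof}

\section{Proofs of Corollary \ref{cor:softimpute} and Theorem \ref{thm:ratings}}

\begin{proof}[Proof of Corollary \ref{cor:softimpute}]
We use an alternating majorisation argument in the manner of \cite{hastie}. The function $\tilde f(\Zm)=\frac12\|\Ym_t-\Zm\|_F^2+\lambda\|\Zm\|_*$ is $1$-strongly convex, is at least $f_\lambda$, and equals $f_\lambda$ at $\Zm_{t-1}$.

The matrix $\Zm'=S_\lambda(\Ym_t\Qm_{t-1}\Qm_{t-1}^T)$ minimises $\tilde f$ among matrices with row space in $\range(\Qm_{t-1})$, and $\Zm_{t-1}$ is one of these. Since $\sigma_{k+1}(\hat\Ym_t)\le\lambda$, we have $\Zm_t=S_\lambda(\hat\Ym_t)$. This minimises $\tilde f$ among matrices with column space in $\range(\Vm_t)$, and $\Zm'$ is one of these. Hence
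\[
f_\lambda(\Zm_{t-1})-f_\lambda(\Zm_t)\ge\tfrac12\|\Zm_{t-1}-\Zm'\|_F^2+\tfrac12\|\Zm'-\Zm_t\|_F^2\ge\tfrac14\|\Zm_t-\Zm_{t-1}\|_F^2 .
\]
As $\Ym_{t+1}-\Ym_t=P_\omega^\bot(\Zm_t-\Zm_{t-1})$, it follows that $\sum_t\|\Ym_{t+1}-\Ym_t\|_F^2\le4f_\lambda(\Zm_0)$.

Set $\Am_t=\Ym_t/\lambda$. By $\log(1+y)\le y$ and the Cauchy--Schwarz inequality, the second term of $D_T$ is at most $4\sqrt{kTf_\lambda(\Zm_0)}/\lambda$. By Lemma \ref{lem:perturb}, the same bound holds for $\Phi(\Am_T)-\Phi(\Am_1)$. Theorem \ref{thm:drift} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratings}]
As long as $\Zm_{t-1}$ vanishes outside the fully observed block, $\Ym_t=\diag(\Xm',\Em)$. Apply Lemma \ref{lem:stuck} with $r=1$, $w=1$, $a=d$, $\mu=\lambda$ and $b=\sqrt\ell$. Condition \eqref{eqn:stuck} becomes
\[
\beta<\frac{\ell(\ell-1)^2}{3(\ell+1)^4+\ell(\ell-1)^2}.
\]
The right side is at least $\ell/(4\nu)$ exactly when $\ell^4\ge17\ell^3+16\ell^2+17\ell-1$, which holds for $\ell\ge19$. By \eqref{eqn:dg}, the condition fails in a given round with probability at most $e^{-\Lambda(\ell/4)}\le e^{p/2-\ell/16}$. While it holds, $\range(\Qm_t)$ is unchanged and $\Zm_t=S_\lambda(\diag(\Xm',\mathbf 0))=\mathbf 0$. Induction and a union bound give the first claim.

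For the exact iteration, suppose that $\Zm_{t-1}$ is block diagonal with second block $\alpha\Jm_\nu$, where $0\le\alpha\le1/2$. This is true of $\Zm_0$ with $\alpha=0$. Then $\Ym_t=\diag(\Xm',\alpha\Jm_\nu+(1-\alpha)\Em)$. The second block has the singular value $\alpha\nu+(1-\alpha)d>\lambda$, with constant singular vectors, and its other singular values equal $(1-\alpha)\sqrt\ell<\lambda$. Thresholding therefore gives $\Zm_t=\diag(\mathbf 0,\alpha'\Jm_\nu)$ with $\alpha'=\alpha+(d/\nu)(1/2-\alpha)$. This recursion yields the stated formula.

The limit $\Zm_*=\diag(\mathbf 0,\Jm_\nu/2)$ is a fixed point of \eqref{eqn:softimpute}, and so it is a minimiser. Finally,
\[
f_\lambda(\mathbf 0)=\frac d8(kd+4\nu),\qquad f_\lambda(\Zm_*)=\frac d8(kd+3\nu).
\]
Since $kd\le\nu$, the ratio of these values is at least $5/4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bellavia} S.~Bellavia, L.~Bertini, D.~Palitta, and M.~Porcelli. Randomized singular value thresholding for large-scale matrix completion. arXiv:2612.38863, 2026.

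\bibitem{bienstock} D.~Bienstock, M.~Jeong, A.~Shukla, and S.-Y. Yun. Robust streaming PCA. arXiv:1902.03223, 2019.

\bibitem{bresch} J.~Bresch and O.~Melnyk. Stochastic Rayleigh--Ritz ascent: global linear convergence under a spectral gap. arXiv:2610.42071, 2026.

\bibitem{dasgupta} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures \& Algorithms}, 22(1):60--65, 2003.

\bibitem{dhanjal} C.~Dhanjal, S.~Cl\'emen\c{c}on, and R.~Gaudel. Online matrix completion through nuclear norm regularisation. arXiv:1401.2451, 2014.

\bibitem{feng} X.~Feng, W.~Yu, and Y.~Li. Faster matrix completion using randomized SVD. In \emph{IEEE International Conference on Tools with Artificial Intelligence}, 2018.

\bibitem{gu} M.~Gu. Subspace iteration randomization and singular value problems. \emph{SIAM J. Sci. Comput.}, 37(3):A1139--A1173, 2015.

\bibitem{gueisenstat} M.~Gu and S.~C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.}, 17(4):848--869, 1996.

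\bibitem{halko} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53(2):217--288, 2011.

\bibitem{hardt} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with applications. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{hastie} T.~Hastie, R.~Mazumder, J.~D. Lee, and R.~Zadeh. Matrix completion and low-rank SVD via fast alternating least squares. \emph{J. Mach. Learn. Res.}, 16:3367--3402, 2015.

\bibitem{kw} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13(4):1094--1122, 1992.

\bibitem{mazumder} R.~Mazumder, T.~Hastie, and R.~Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. \emph{J. Mach. Learn. Res.}, 11:2287--2322, 2010.

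\bibitem{oh} T.-H. Oh, Y.~Matsushita, Y.-W. Tai, and I.~S. Kweon. Fast randomized singular value thresholding for low-rank optimization. arXiv:1509.00296, 2015.

\bibitem{romanov} E.~Romanov. On the noise sensitivity of the randomized SVD. arXiv:2305.17435, 2023.

\bibitem{saibaba} A.~K. Saibaba. Randomized subspace iteration: analysis of canonical angles and unitarily invariant norms. arXiv:1804.02614, 2018.

\bibitem{tzeng} R.-C. Tzeng, P.-A. Wang, F.~Adriaens, A.~Gionis, and C.-J. Lu. Improved analysis of randomized SVD for top-eigenvector approximation. arXiv:2202.07992, 2022.

\bibitem{witten} R.~Witten and E.~Cand\`es. Randomized algorithms for low-rank matrix factorizations: sharp performance bounds. arXiv:1308.5697, 2013.

\end{thebibliography}

\end{document}
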